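# Bounded variation of Young-measure solutions and a sharp convergence rate for a class of nonconvex variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider relaxed scalar multi-well problems whose tie lines (the segments on which the convexified energy is affine) are parallel and of positive length over the range of the stress. The problem is posed on a convex polytope with no facet perpendicular to the tie lines. The boundary data are affine, the lower-order term is smooth and convex, and the stress is bounded. We prove that the macroscopic gradient and the volume fractions have bounded variation up to the boundary. This holds for general smooth nondegenerate wells in the plane, and for separated energies in every dimension. Consequently, the Young-measure discretization with mesh size $h$ and atom spacing $d$ has energy error $O(h^{4/3}+d^2)$ and stress error $O(h^{2/3}+d)$. An example with smooth data shows that both powers of $h$ are optimal.

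**Key Words.** Young measures, relaxed variational problems, volume fractions, bounded variation, a-priori error estimates.

**AMS Subject Classification:** 49J45, 49N60, 35J70, 65N30.

## 1. Introduction

Minimizing sequences of the scalar problem

$$(\mathfrak P)\qquad \text{Minimize } \int_\Omega F(\nabla u)+G(x,u)\,dx\quad\text{subject to } u|_{\partial\Omega}=u_{\rm D}$$

typically oscillate when $F$ is nonconvex. Their limits are described by a macroscopic state $u$ and a Young measure $\nu$, which records the phases present at each point and their volume fractions [19]. The pair $(u,\nu)$ can be approximated by linear programming [1, 3, 7].

The speed of this approximation depends on the regularity of $u$. Bartels and Roubíček [3] work under the hypothesis that the convex envelope $W=F^{**}$ is strongly convex in one direction $s^*$,

$$c\,\big(s^*\cdot(s-z)\big)^2\le \big(W'(s)-W'(z)\big)\cdot(s-z).\tag{1.1}$$

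To obtain a rate they have to assume fractional differentiability of the gradient, and they point out that such regularity is not available in general. The recent rates in [8, 9] likewise presuppose a smooth solution. The computation of gradients and volume fractions is studied in [2, 6, 18].

The available regularity theory concerns the stress $\sigma=W'(\nabla u)$. It has locally one weak derivative by Carstensen and Müller [5], and globally a fractional one by Knees [16]. For optimal design, Casado-Díaz [10] controls the derivatives of the volume fraction along the layers. Such estimates give no information across the layers, because a change of the volume fraction leaves the stress unchanged.

In fact, no local estimate can give this information. If $W(s)=\frac12\operatorname{dist}^2(s,[-e_1,e_1])$ and $G=0$, then every 1-Lipschitz function of $x_1$ is a minimizer for its own boundary values. The question is whether smooth data can create a rough microstructure.

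The goal of this paper is to show that they cannot, under assumptions (A1)–(A5) below. We prove

$$\nabla u\in BV(\Omega;\mathbb R^n)$$

and the same for the volume fractions. In the plane, the admissible energies include every minimum of two smooth, superlinear, nowhere tangent wells with positive definite Hessians whose envelope satisfies (1.1). They also include the quartic double well below its critical stress. We then determine the worst-case convergence rate of the discretization. We know of no earlier result of either kind for these problems in more than one dimension.

For separated energies, $\partial_1u$ solves a scalar degenerate diffusion equation, and the interior part of our argument is the classical one of Vol'pert and Hudjaev [21]. In general there is no closed scalar equation. Differentiation then produces terms that are cubic in $\nabla\sigma$, while only an $L^2$ bound is at hand. Our main observation is that, in the plane, these terms involve only the flux through the level curves of $\sigma_1$. This flux satisfies a second divergence identity, which absorbs them after a stretching of the coordinates.

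The paper is organized as follows. Section 2 states the assumptions and the regularity theorem. Section 3 introduces a regularization and bounds its second derivatives on the boundary. Section 4 proves the $BV$ estimate, and Section 5 derives the error estimates. Section 6 shows that they are sharp. Section 7 lists energies to which the results apply and the cases that remain open.

## 2. The Young-measure relaxation and the regularity theorem

We write $s=(s_1,s')\in\mathbb R\times\mathbb R^{n-1}$, $n\ge2$, and assume the following.

**(A1)** $\Omega$ is a bounded open convex polytope, no facet of which is perpendicular to $e_1$, and $u_{\rm D}$ is affine.

**(A2)** $G\in C^\infty(\overline\Omega\times\mathbb R)$, and $G(x,\cdot)$ is convex.

**(A3)** $F:\mathbb R^n\to\mathbb R$ is locally semiconcave, and $F(s)/|s|\to\infty$ as $|s|\to\infty$.

The relaxed problem reads

$$(\mathfrak{RP})\qquad\begin{cases}\text{Minimize}&\displaystyle\int_\Omega\Big[\int_{\mathbb R^n}F(s)\,\nu_x(ds)+G(x,u)\Big]dx,\\[1mm] \text{subject to}&\displaystyle\int_{\mathbb R^n}s\,\nu_x(ds)=\nabla u(x),\quad u\in W^{1,1}(\Omega),\quad u|_{\partial\Omega}=u_{\rm D},\end{cases}$$

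where $(\nu_x)$ is a measurable family of probability measures. An admissible pair is a solution if and only if $\int F\,d\nu_x=W(\nabla u(x))$ almost everywhere and $u$ minimizes

$$E(v):=\int_\Omega W(\nabla v)+G(x,v)\,dx .$$

By (A3), every $s$ is the barycentre of a finitely supported probability measure with $F$-average $W(s)$. Its atoms stay bounded when $s$ does. Translating the atoms shows that $W$ is locally semiconcave, hence $W\in C^{1,1}_{\rm loc}$; cf. [13].

Let $W^*$ be the convex conjugate of $W$, and let $R$ be a product of open intervals. We say that $W$ has *parallel tie lines over* $R$ if finitely many hyperplanes $\{\sigma_1=\beta_j\}$ cut $R$ into slabs such that:

- on each slab, $W^*$ is $C^\infty$ with positive definite Hessian, up to and including these hyperplanes;
- across $\{\sigma_1=\beta_j\}$, the derivative $\partial_1W^*$ has a jump $L_j(\sigma')>0$.

The *tie lines* are the segments
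$$\partial W^*(\beta_j,\sigma')=\big[s^j(\sigma'),\ s^j(\sigma')+L_j(\sigma')e_1\big].$$
The remaining assumptions are these.

**(A4)** $u$ minimizes $E$, and $\sigma:=W'(\nabla u)$ takes its values in a compact subset of a box $R$ over which $W$ has parallel tie lines.

**(A5)** Either $n=2$, or $W$ is *separated*, meaning $W(s)=w(s_1)+\frac12|s'|^2$.

In particular, $u$ is Lipschitz continuous and $\operatorname{div}\sigma=G_u(x,u)$.

**Theorem 2.1.** *Let (A1)–(A5) hold. Then $\nabla u\in BV(\Omega;\mathbb R^n)$ and $\sigma\in W^{1,2}(\Omega;\mathbb R^n)$, and the volume fractions*

$$\theta_j:=\min\Big\{1,\max\Big\{0,\frac{\partial_1u-s^j_1(\sigma')}{L_j(\sigma')}\Big\}\Big\}$$

*belong to $BV(\Omega)$. If moreover $F>W$ in the relative interior of each tie line, then the optimal Young measure associated with $u$ is unique, and $x\mapsto\int\phi\,d\nu_x$ belongs to $BV(\Omega)$ for every Lipschitz function $\phi$.*

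By interpolation with $L^\infty$, it follows that $u\in W^{1+\beta,q}(\Omega)$ for $1\le q<\infty$ and $0<\beta<1/q$. The gradient can jump, as Section 6 shows.

**Remark 2.2.** The minimizer is automatically Lipschitz continuous if $G_{uu}\ge\gamma>0$. Indeed, the barriers in the proof of Lemma 3.2, with $M=\max|G_u(\cdot,u_{\rm D})|$, give $|u-u_{\rm D}|\le C\operatorname{dist}(\cdot,\partial\Omega)$. One then compares $u$ with $u(\cdot+y)+C|y|$. Thus (A4) holds for all such data if $W$ has parallel tie lines over every bounded box.

Put $B(z,s):=W(z)-W(s)-W'(s)\cdot(z-s)$. For Lipschitz $v$ with $v|_{\partial\Omega}=u_{\rm D}$, the Euler–Lagrange equation gives

$$\int_\Omega B(\nabla v,\nabla u)\,dx\le E(v)-E(u)\le\int_\Omega B(\nabla v,\nabla u)\,dx+C\|v-u\|_{L^2}^2,\tag{2.1}$$

where $C$ depends on $\|v\|_\infty$. For arguments in bounded sets there holds

$$|W'(z)-W'(s)|^2\le CB(z,s),\qquad B(z+y,s)\le2B(z,s)+C|y|^2,\tag{2.2}$$

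$$|z_2-\partial_2u(x)|^2\le CB(z,\nabla u(x)).\tag{2.3}$$

Here (2.2) holds because $B(\cdot,s)$ is nonnegative and has a locally Lipschitz gradient. For (2.3), test the definition of $W^*(\sigma(x)+te_2)$ with $z$. Since $W^*$ is smooth in the direction $e_2$, this yields $B(z,\nabla u(x))\ge t(z_2-\partial_2u(x))-Ct^2$ for small $|t|$. Take $t$ to be a small multiple of $z_2-\partial_2u(x)$.

## 3. A regularization of $(\mathfrak{RP})$

We may assume $u_{\rm D}=0$, since subtracting $u_{\rm D}$ changes $W^*$ only by a linear function. Let $\Sigma$ be the union of the $(n-2)$-dimensional faces of $\Omega$, and put

$$\ell:=\operatorname{dist}(\cdot,\partial\Omega),\qquad\varrho:=\operatorname{dist}(\cdot,\Sigma).$$

The outer normal is $\mathsf n$. We fix cut-off functions $0\le\chi_\varepsilon\le1$ that vanish for $\varrho\le\varepsilon$, equal one for $\varrho\ge2\varepsilon$, and satisfy $|D^j\chi_\varepsilon|\le C\varepsilon^{-j}$. Repeated indices are summed.

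### 3.1. Modification of the data

In Sections 3 and 4 we change the data outside the range of the solution. First, we cut off $G_{uu}$ for large $|u|$, so that $G_u$ and its derivatives are bounded.

Next we modify $W^*$. For $n=2$, choose open intervals $I_i^0\Subset I_i^1\Subset I_i^2$ such that $I_1^0\times I_2^0$ contains the closed range of $\sigma$ and $I_1^2\times I_2^2\Subset R$. Let $\chi(\sigma)=\chi_1(\sigma_1)\chi_2(\sigma_2)$, where the cut-off $\chi_i$ equals one on $I_i^1$ and is supported in $I_i^2$. Let $q_i$ be smooth and convex, with $q_i=0$ on $I_i^0$ and $q_i''=1$ outside $I_i^1$. Replace $W^*$ by

$$\chi W^*+(1-\chi)\Big(|\sigma|^2+\sum_j|\sigma_1-\beta_j|\Big)+M\big(q_1(\sigma_1)+q_2(\sigma_2)\big).$$

The derivatives of $\chi$ contribute a bounded matrix to the Hessian. Its $(i,i)$ entry vanishes if $\sigma_i\in I_i^1$, and the whole matrix vanishes on $I_1^1\times I_2^1$. For large $M$ the Hessian is therefore uniformly positive definite on each slab. The jumps lie between two positive constants. In the separated case we make this construction in the variable $\sigma_1$ alone.

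We keep the notation $W$, $G$. The pair $(u,\sigma)$ still satisfies $\nabla u\in\partial W^*(\sigma)$ and $\operatorname{div}\sigma=G_u(x,u)$. Hence $u$ is still a minimizer, and (2.1)–(2.3) remain valid.

Let $W_\delta^*$ be the convolution of $W^*$, in $\sigma_1$ only, with an even mollifier $\rho_\delta$. Let $W_\delta$ be its conjugate. Then $|W_\delta-W|\le C\delta$, and $W_\delta$ is smooth and uniformly convex for fixed $\delta$. Let $u^\delta$ be the corresponding minimizer, and write

$$\sigma^\delta=W_\delta'(\nabla u^\delta),\qquad f=G_u(x,u^\delta),\qquad H=D^2W^*_\delta(\sigma^\delta),\qquad A=H^{-1}.$$

Thus

$$\operatorname{div}\sigma^\delta=A:D^2u^\delta=f,\qquad D^2u^\delta=H\,D\sigma^\delta.\tag{3.1}$$

By standard elliptic theory [12], $u^\delta$ is smooth on $\overline\Omega\setminus\Sigma$.

Put $\mu_0(\sigma_1):=1+\sum_j\rho_\delta(\sigma_1-\beta_j)$. Uniformly in $\delta$, we have $H\ge cI$ and $c\mu_0\le H_{11}\le C\mu_0$. The derivatives of $H_{11}$ with respect to $\sigma'$ are $O(\mu_0)$. All other entries of $H$, and their derivatives with respect to $\sigma'$, are bounded.

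### 3.2. An equation for one stress component

Put $b:=\sigma^\delta_1$. For $n=2$, put also

$$a:=\sigma_2^\delta,\qquad\mu:=H_{11}/H_{22},\qquad\kappa:=H_{12}/H_{22}.$$

We regard $\mu$ and $\kappa$ as functions of $(b,a)$ and denote the corresponding derivatives by subscripts. Equation (3.1) and the symmetry of $D^2u^\delta$ give

$$\partial_2a=f-\partial_1b,\qquad\partial_1a=\mu\,\partial_2b-2\kappa\,\partial_1b+\kappa f.$$

In other words,

$$U:=\mathcal A\nabla b-fp=(-\partial_2a,\partial_1a),\qquad\mathcal A:=\begin{pmatrix}1&0\\-2\kappa&\mu\end{pmatrix},\quad p:=\begin{pmatrix}1\\-\kappa\end{pmatrix}.\tag{3.2}$$

In the separated case put $\mu:=H_{11}$, $\kappa:=0$, $\mathcal A:=\operatorname{diag}(1,\mu,\dots,\mu)$, $p:=e_1$ and $U:=\mathcal A\nabla b-fp$. Then $\mu$ depends on $b$ only, and $\mathcal A\nabla b=\partial_1\sigma^\delta$.

In both cases $\mathcal A\xi\cdot\xi\ge c(\xi_1^2+\mu|\xi'|^2)$ and $\mu\ge c$. Moreover,

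$$\operatorname{div}U=0,\qquad D^2u^\delta\,p=H_{22}(\mu-\kappa^2)\nabla b,\qquad\mu-\kappa^2\ge c\mu.\tag{3.3}$$

Since $fp$ is bounded, Stampacchia's truncation argument gives, for open $D\subset\Omega$ with $b\in C(\overline D)$,

$$\sup_D(\pm b)\le\sup_{\partial D}(\pm b)+C|D|^{1/n}.\tag{3.4}$$

This uses only the lower bound on $\mathcal A$, so $C$ does not depend on $\delta$; see [15, Ch. II, App. B].

### 3.3. Uniform bounds

Let $\mathcal X$ consist of the functions $v\in C(\overline\Omega)\cap C^2(\overline\Omega\setminus\Sigma)$ that vanish on $\partial\Omega$ and satisfy $|\nabla v|+\varrho|D^2v|\le C\varrho^\lambda$ for some $C,\lambda>0$. Note that $\mathcal X\subset W^{2,2}(\Omega)\cap C^1(\overline\Omega)$. The next lemma is a nonlinear form of a well-known identity on polygons [14].

**Lemma 3.1.** *For $v\in\mathcal X$, smooth $P,Q:\mathbb R^n\to\mathbb R$ and all $i,j$,*

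$$\int_\Omega\partial_i[P(\nabla v)]\,\partial_j[Q(\nabla v)]\,dx=\int_\Omega\partial_j[P(\nabla v)]\,\partial_i[Q(\nabla v)]\,dx.$$

*Proof.* Multiply the difference of the integrands by $\chi_\varepsilon$ and integrate by parts. The volume term is at most $C\int|\nabla\chi_\varepsilon||D^2v|=O(\varepsilon^\lambda)$.

A facet $\Gamma$ contributes $\int_\Gamma\chi_\varepsilon P(\nabla v)\,\partial_T[Q(\nabla v)]$, where $T=\mathsf n_ie_j-\mathsf n_je_i$ is tangential. On $\Gamma$ we have $\nabla v=y\,\mathsf n$ with a scalar function $y$. Hence $P\,\partial_TQ=\partial_T[S(y)]$ for a smooth $S$ with $S(0)=0$. The contribution equals $-\int_\Gamma S(y)\,\partial_T\chi_\varepsilon=O(\varepsilon^\lambda)$. □

**Lemma 3.2.** *There holds $u^\delta\in\mathcal X$ and $|\nabla u^\delta|\le C$ uniformly in $\delta$. Moreover, $u^\delta\to u$ uniformly as $\delta\to0$.*

*Proof.* *Barriers at the facets.* Let $M\ge|G_u|$. For a facet $\Gamma$, let $\ell_\Gamma$ be the distance from its hyperplane and $m=\nabla\ell_\Gamma$. Define $\psi$ by

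$$\psi(0)=0,\qquad m\cdot W_\delta'(\psi'(t)m)=C'-Mt,$$

with $C'$ so large that $\psi'\ge0$ on $[0,\operatorname{diam}\Omega]$. Since $W_\delta(s)\ge c|s|^2-C$, the slope $\psi'$ is bounded uniformly in $\delta$. The function $\psi(\ell_\Gamma)$ is an upper barrier. With the analogous lower barriers we obtain $|u^\delta|\le C\ell$.

*Behaviour at $\Sigma$.* In this step the constants may depend on $\delta$. Each $(n-2)$-face lies on the edge of a wedge containing $\Omega$, which reads $|y_2|\le m_0y_1$ in suitable coordinates. Consider the barrier

$$\Psi_\lambda=y_1^{1+\lambda}\big(m_0^2+1-y_2^2/y_1^2\big),$$

of the type used in [17]. The function $\Psi_0$ is concave and $\Delta\Psi_0\le-2/y_1$. By homogeneity and continuity, $A:D^2\Psi_\lambda\le-cy_1^{\lambda-1}$ for small $\lambda>0$. The maximum principle gives $|u^\delta|\le C\varrho^{1+\lambda}$.

For small $c$, the ball $B(x,c\varrho(x))$ meets at most one facet. The rescaled $C^{1,\alpha}$ and Schauder estimates on these balls show that $u^\delta\in\mathcal X$.

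*The gradient bound.* On $\partial\Omega$, both $\nabla u^\delta$ and $\sigma^\delta$ are uniformly bounded. By (3.4), $b$ is uniformly bounded in $\Omega$. So is $\partial_1u^\delta$, because $|\partial_1W_\delta^*|\le C(1+|\sigma_1|)$.

For $k\ge2$, the function $w=\partial_ku^\delta$ solves $\operatorname{div}(A\nabla w)=G_{ux_k}+G_{uu}w$. Where $|w|$ is large, the $k$th row and column of $A$ equal $c_*e_k$ with a constant $c_*>0$, by Section 3.1. Suppose $w+M'x_k^2$ has an interior maximum at which $w$ is large. There the left-hand side of the equation is at most $-2M'c_*$, and the right-hand side is at least $-C$. This is impossible for large $M'$. The same argument applies to $-w$.

*Convergence.* We have $E(u^\delta)-E(u)\le C\delta$. By (2.1) and (2.3), $\partial_2u^\delta\to\partial_2u$ in $L^2$. The one-dimensional Poincaré inequality and the gradient bound finish the proof. □

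**Lemma 3.3.** *Let $\mathcal E:=1+\mu|\nabla b|^2+|D\sigma^\delta|^2$. Uniformly in $\delta$,*

$$\int_\Omega\mathcal E\,dx+\int_{\partial\Omega}|D^2u^\delta|\,dS\le C.$$

*Proof.* By Lemma 3.2, $f$ is uniformly Lipschitz. Lemma 3.1 and an integration by parts give

$$\int_\Omega H\partial_k\sigma^\delta\cdot\partial_k\sigma^\delta\,dx=\int_\Omega\partial_k\sigma_i^\delta\,\partial_i\partial_ku^\delta\,dx=\int_\Omega f\Delta u^\delta\,dx\le C.$$

This bounds the first integral.

Let $e$ be a unit vector tangential to a facet $\Gamma$. Put $w=\partial_eu^\delta$ and $S(w)=\arctan(w/\varepsilon)$. Since $A\nabla w=\partial_e\sigma^\delta$, Lemma 3.1 yields

$$\int_\Omega S'(w)\,A\nabla w\cdot\nabla w\,dx=\int_\Omega\partial_i[S(w)]\,\partial_e\sigma_i^\delta\,dx=\int_\Omega f\,\partial_e[S(w)]\,dx\le C.$$

The function $w$ vanishes on $\Gamma$. Integrate the nonnegative integrand on the left along the inner normals of $\Gamma$ and let $\varepsilon\to0$. Fatou's lemma gives

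$$\frac\pi2\int_\Gamma(A\mathsf n\cdot\mathsf n)\,|\partial_{\mathsf n}w|\,dS\le C.$$

By the Cauchy–Schwarz inequality and (A1), $A\mathsf n\cdot\mathsf n\ge\max_{k\ge2}\mathsf n_k^2/H_{kk}\ge c$. So the mixed second derivatives of $u^\delta$ are bounded in $L^1(\Gamma)$. The purely tangential ones vanish, and the remaining one is determined by $A:D^2u^\delta=f$. □

## 4. The $BV$ estimate

Put $r:=|\nabla b|$. By (3.1), $|D^2u^\delta|\le C(\mu r+\mathcal E)$. It therefore remains to bound $\int_\Omega\mu r\,dx$.

### 4.1. Stretching of the plane

This subsection is needed only in the non-separated planar case. By Section 3.1,

$$\kappa^2\le(1-c_0)\mu,\qquad|\mu_a|\le C_0\mu,\qquad|\kappa_a|\le C_0\sqrt\mu,\qquad\mu\le C_0\mu_0(b).\tag{4.1}$$

Replace $x_1$ by $Kx_1$, where $K\ge1$ will be fixed later. This multiplies $b$ and the $\beta_j$ by $K$ and leaves $a$ unchanged. It divides $\kappa$ by $K$ and $\mu$ by $K^2$. We replace $\mu_0$ by $K^{-2}\mu_0(\cdot/K)$ and keep all notation. Then (4.1) holds with the same constants, while

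$$\int_I(1+\mu_0)\,db\le\frac{C_0}K,\qquad I:=\bigcup_j\Big(\beta_j-\frac1K,\ \beta_j+\frac1K\Big).\tag{4.2}$$

From now on, $c_0$ and $C_0$ denote constants independent of both $K$ and $\delta$. The constants $c$ and $C$ may depend on $K$, but not on $\delta$. We take $\delta\le1/(4K^2)$. Using $\partial_bH_{12}=\partial_aH_{11}$ and $\partial_bH_{22}=\partial_aH_{12}$, we also have

$$\mu\ge c,\qquad|\kappa|+|\kappa_a|+|\kappa_{aa}|\le C,\qquad|\kappa_b|+|\kappa_{ab}|\le C\mu.\tag{4.3}$$

Let $Q(\xi):=\xi_1^2+\mu\xi_2^2$ and $\xi\times\eta:=\xi_1\eta_2-\xi_2\eta_1$. From (4.1) and $\det\mathcal A=\mu$ we get

$$\begin{gathered}\mathcal A\xi\cdot\xi\ge c_0Q(\xi),\qquad|\mathcal A\xi\cdot\eta|^2\le C_0Q(\xi)Q(\eta),\\|\mathcal A\xi\times\mathcal A\eta|^2\le\mu\,Q(\xi)Q(\eta).\end{gathered}\tag{4.4}$$

On $\{r>0\}$ let $N:=\nabla b/r$ and $t:=(-N_2,N_1)$, and define

$$V:=\mathcal A\nabla b,\qquad J:=V\cdot N,\qquad g:=D^2b\;t,$$

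$$\mathcal D:=Q(g)/r,\qquad\mathcal Z:=(1+\mu)\,rJ^2.$$

On $\{r=0\}$ these quantities are set to zero. Thus $J$ is the flux through the level curves of $b$. It is comparable to $rQ(N)$, so

$$c_0\frac{\mu}{1+\mu}\,r\le J\le C_0(1+\mu)r.\tag{4.5}$$

Put $P:=\mu_a\partial_2b-2\kappa_a\partial_1b$. By (4.1) and (3.2),

$$P^2\le C_0\,\mu rJ,\qquad\partial_ta=-J+f\,p\cdot N.\tag{4.6}$$

Finally, (3.2) and (4.3) give

$$|V|+\mu|\partial_2b|+|\partial_2\kappa|+|\partial_2\kappa_a|\le C\mathcal E^{1/2},\qquad(1+\mu)rJ\le C\mathcal E.\tag{4.7}$$

Here $\partial_2\kappa=\kappa_b\partial_2b+\kappa_a\partial_2a$ is the full spatial derivative, and likewise $\partial_2\kappa_a$.

In the separated case we do not stretch. We keep $N=\nabla b/r$ and put $P=\mathcal D=\mathcal Z=0$.

### 4.2. Two weighted inequalities

A *weight* is a Lipschitz function $\zeta\ge0$ that vanishes on $\partial\Omega$ and near $\Sigma$. We write $\|\zeta\|:=\|\nabla\zeta\|_\infty$, so that $\zeta\le\|\zeta\|\,\ell$.

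**Lemma 4.1.** *Every weight satisfies*

$$c_0\int_\Omega\zeta\mathcal D\,dx+\int_\Omega\partial_i\zeta\,\partial_j(\mathcal A_{ij}r)\,dx\le C_0\int_\Omega\zeta\mathcal Z\,dx+C\int_\Omega|\nabla\zeta|\,\mu r\,dx+C\|\zeta\|.$$

*Proof.* Let $\Phi(\xi)=(|\xi|^2+\varepsilon^2)^{1/2}$ and $N^\varepsilon=\Phi'(\nabla b)$. Write $|\xi|_\varepsilon^2=\Phi''(\nabla b)\xi\cdot\xi$. Since $\operatorname{div}\partial_kU=0$,

$$\int_\Omega\zeta\,\partial_iN_k^\varepsilon\,\partial_kU_i\,dx=-\int_\Omega\partial_i\zeta\,N^\varepsilon_k\,\partial_kU_i\,dx.\tag{4.8}$$

The chain rule gives

$$\partial_kU=\mathcal A\,\partial_k\nabla b+T\,\partial_kb+(P+f\kappa_a)\,\partial_ka\;e_2-p\,\partial_kf,\tag{4.9}$$

where $T:=\mathcal A_b\nabla b+f\kappa_be_2$. We insert these four terms into the left-hand side of (4.8) and let $\varepsilon\to0$ with $\delta$ fixed.

*The first term* produces the integrand $\zeta\mathcal D_\varepsilon$, where

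$$\mathcal D_\varepsilon:=\mathcal A_{ij}\,\Phi''(\nabla b)\,\partial_i\nabla b\cdot\partial_j\nabla b\ge c_0\big(|\partial_1\nabla b|_\varepsilon^2+\mu|\partial_2\nabla b|_\varepsilon^2\big).$$

Hence $\liminf\mathcal D_\varepsilon\ge c_0\mathcal D$ pointwise.

*The second term* contains the factor $\partial_kb\,\partial_iN_k^\varepsilon=\varepsilon^2\Phi^{-3}\nabla b\cdot\partial_i\nabla b$. This is bounded by $|D^2b|$ and tends to zero pointwise. Its contribution vanishes in the limit.

*The third term* is absent in the separated case. In the plane, write $\xi^\flat=(\xi_2,-\xi_1)$. By (3.2), $\nabla a=V^\flat-fp^\flat$. Hence

$$(P+f\kappa_a)\nabla a=Y-f^2\kappa_ap^\flat,\qquad Y:=PV^\flat+f(\kappa_aV^\flat-Pp^\flat),$$

and this vector is multiplied by $\zeta\,\partial_2N^\varepsilon$. In the part containing $f^2$ we integrate by parts in $x_2$. By (4.7) and Lemma 3.3, its absolute value is at most $C\|\zeta\|$. For the other part,

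$$|Y\cdot\partial_2N^\varepsilon|\le|Y|_\varepsilon\,|\partial_2\nabla b|_\varepsilon\le\tfrac12\mathcal D_\varepsilon+C_0|Y|_\varepsilon^2/\mu .$$

For fixed $\delta$ we have $Y=O(r)$ on $\operatorname{supp}\zeta$. So $|Y|_\varepsilon^2$ converges boundedly to $(Y\cdot t)^2/r$ on $\{r>0\}$ and vanishes elsewhere. Since $V^\flat\cdot t=-J$, the estimates (4.3) and (4.5)–(4.7) give

$$\frac{(Y\cdot t)^2}{\mu r}\le C_0J^3+C\,\frac{J^2+P^2}{\mu r}\le C_0\mathcal Z+CJ\le C_0\mathcal Z+C\mathcal E.$$

*The fourth term* equals, after an integration by parts,

$$\int_\Omega\zeta\,N^\varepsilon\cdot D^2f\,p+(N^\varepsilon\cdot\nabla f)\operatorname{div}(\zeta p)\,dx.$$

Here $D^2f=G_{uu}D^2u^\delta+O(1)$, and $G_{uu}N^\varepsilon\cdot D^2u^\delta p\ge0$ by (3.3). Also $\operatorname{div}p=-\partial_2\kappa$. So this term is at least $-C\|\zeta\|$.

By Fatou's lemma, the lower limit of the left-hand side of (4.8) is therefore at least

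$$c_0\int_\Omega\zeta\mathcal D\,dx-C_0\int_\Omega\zeta\mathcal Z\,dx-C\|\zeta\|.$$

It remains to treat the right-hand side. On $\{r=0\}$ we have $N^\varepsilon=0$, and $\partial_j(\mathcal A_{ij}r)=0$ almost everywhere. On $\{r>0\}$ we have $N^\varepsilon\to N$, and (4.9) gives

$$N_k\partial_kU_i-\partial_j(\mathcal A_{ij}r)=(e_2)_i\Big[f\kappa_br+f\kappa_a\partial_Na-r(\mu_at_2-2\kappa_at_1)\,\partial_ta\Big]-p_i\,\partial_Nf.$$

The bracket is absent in the separated case. By (4.3), (4.6) and (4.7), the right-hand side of this identity is bounded by $C(\mu r+\mathcal E)$. This proves the lemma. □

**Lemma 4.2.** *In the planar case, every weight satisfies*

$$\int_\Omega\zeta\mathcal Z\,dx\le\frac{C_0}K\int_\Omega\zeta(\mathcal D+\mathcal Z)\,dx+C\|\zeta\|.$$

*Proof.* *The set $\{b\notin I\}$.* Let $b(x)\notin I$ and $0<\eta<\frac12$. Since $\int r^2\le C$, there is a circle about $x$, with radius between $\eta^2\ell(x)$ and $\eta\ell(x)$, on which $b$ oscillates by at most $C|\log\eta|^{-1/2}$. By (3.4), the oscillation in the enclosed disc is at most $C|\log\eta|^{-1/2}+C\eta$. Fix $\eta$ so that this is less than $1/(2K)$.

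In $B(x,\eta^2\ell(x))$ the stress then stays in one slab, at distance at least $1/(2K)$ from its bounding lines. There $D^2W_\delta^*$ is bounded and Lipschitz, uniformly in $\delta$. We apply the De Giorgi–Nash estimate, and then the Schauder estimate, to $\operatorname{div}(A\nabla\partial_ku^\delta)=\partial_kf$; see [12, Ch. 8]. This gives $|D^2u^\delta(x)|\le C/\ell(x)$. Consequently

$$\zeta\mathcal Z\le C\|\zeta\|\,\ell r^3\le C\|\zeta\|\,\mathcal E\qquad\text{on }\{b\notin I\}.\tag{4.10}$$

*A divergence identity.* The field $JV$ is locally Lipschitz on $\overline\Omega\setminus\Sigma$, and its divergence vanishes almost everywhere on $\{r=0\}$. On $\{r>0\}$ we use $\partial_iN=(g_i/r)\,t$ and $N\cdot\partial_NV=\operatorname{div}V-t\cdot\partial_tV$ to obtain

$$\operatorname{div}(JV)=2J\operatorname{div}V-V\times\partial_tV+\frac{(V\cdot t)(V\cdot g)}r.\tag{4.11}$$

Because $\partial_tb=0$, the singular derivative $\mathcal A_b$ does not occur in

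$$\partial_tV=\mathcal Ag+P\,\partial_ta\;e_2.$$

We estimate the terms of (4.11). Since $\operatorname{div}V=p\cdot\nabla f-f\partial_2\kappa$, (4.7) gives $J|\operatorname{div}V|\le C\mathcal E$. By (4.4) and the lower bound in (4.5),

$$|V\times\mathcal Ag|^2\le C_0\,\mu r^2J\mathcal D\le C_0\mathcal Z\mathcal D.$$

Again by (4.4),

$$\frac{(V\cdot t)^2(V\cdot g)^2}{r^2}\le\frac{C_0(1+\mu)\,rJ\cdot rJ\cdot r\mathcal D}{r^2}=C_0\mathcal Z\mathcal D.$$

Finally, $|V\times e_2|=|\partial_1b|\le C_0(rJ)^{1/2}$, so (4.6) and (4.7) give

$$|V\times e_2|\,|P|\,|\partial_ta|\le C_0\sqrt\mu\,rJ\,(J+C)\le C_0\mathcal Z+C\mathcal E.$$

Altogether,

$$|\operatorname{div}(JV)|\le C_0(\mathcal D+\mathcal Z)+C\mathcal E.\tag{4.12}$$

*The set $\{b\in I\}$.* Let $m(b):=\int_{I\cap(-\infty,b)}(1+\mu_0)$. By (4.2), $0\le m\le C_0/K$. Since $V\cdot\nabla b=rJ$,

$$c_0\int_{\{b\in I\}}\zeta\mathcal Z\,dx\le\int_\Omega\zeta JV\cdot\nabla[m(b)]\,dx=-\int_\Omega m(b)\big(\zeta\operatorname{div}(JV)+JV\cdot\nabla\zeta\big)\,dx.$$

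The assertion follows from (4.10), (4.12), the bound $J|V|\le C\mathcal E$, and Lemma 3.3. □

### 4.3. Proof of Theorem 2.1

For fixed $\delta$, the integral $\int\zeta\mathcal Z$ is finite. By Lemma 4.1, so is $\int\zeta\mathcal D$. We fix $K$ so large that Lemma 4.2 absorbs the $\mathcal Z$-term of Lemma 4.1 into its $\mathcal D$-term. In both cases of (A5) we obtain a constant $C_1$, independent of $\delta$ and $\zeta$, with

$$\int_\Omega\partial_i\zeta\,\partial_j(\mathcal A_{ij}r)\,dx\le C_1\int_\Omega|\nabla\zeta|\,\mu r\,dx+C_1\|\zeta\|.\tag{4.13}$$

Choose $\zeta=\chi_\varepsilon(1-e^{-\Lambda\ell})$. Since $\ell\le\varrho$, we have $\|\zeta\|\le C\Lambda$. Integrate the left-hand side of (4.13) by parts on each polytope on which $\ell$ is affine. The interface terms are nonnegative, because $\ell$ is concave and $\mathcal A\xi\cdot\xi\ge0$. The terms containing derivatives of $\chi_\varepsilon$ are $O(\varepsilon^\lambda)$ for fixed $\delta$, because $u^\delta\in\mathcal X$. Letting $\varepsilon\to0$, we find

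$$\int_\Omega e^{-\Lambda\ell}\big(\Lambda^2\mathcal A\nabla\ell\cdot\nabla\ell-C_1\Lambda\mu\big)\,r\,dx\le\Lambda\int_{\partial\Omega}(\mathcal A\mathsf n\cdot\mathsf n)\,r\,dS+C\Lambda.$$

By (3.3), $(\mathcal A\mathsf n\cdot\mathsf n)\,r\le C\mu r\le C|D^2u^\delta|$. Lemma 3.3 therefore bounds the right-hand side by $C\Lambda$. By (A1), $\mathcal A\nabla\ell\cdot\nabla\ell\ge c\mu$. A large fixed $\Lambda$ now gives $\int_\Omega\mu r\le C$, and hence

$$\int_\Omega|D^2u^\delta|\,dx\le C\qquad\text{uniformly in }\delta.$$

By Lemma 3.2 and compactness in $BV$, we have $\nabla u^\delta\to\nabla u$ in $L^1$ and $\nabla u\in BV$. Since $W_\delta'\to W'$ locally uniformly, also $\sigma^\delta\to\sigma$ in $L^1$. Lemma 3.3 gives $\sigma\in W^{1,2}$.

We return to the original data. Each $\theta_j$ is a Lipschitz function of $\nabla u$, so it belongs to $BV$. An optimal $\nu_x$ is supported in $\{F=W\}\cap\partial W^*(\sigma(x))$. Under the additional hypothesis, it is therefore $\delta_{\nabla u(x)}$ if $\sigma_1(x)\notin\{\beta_j\}$. If $\sigma_1(x)=\beta_j$, it equals

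$$(1-\theta_j)\,\delta_{s^j(\sigma')}+\theta_j\,\delta_{s^j(\sigma')+L_j(\sigma')e_1}.$$

These formulas agree at the ends of the tie lines. Thus $\int\phi\,d\nu_x$ is a function of $\nabla u(x)$ that is locally Lipschitz on $(W')^{-1}(R)$, and it belongs to $BV(\Omega)$. □

## 5. Discretization of $(\mathfrak{RP})$

### 5.1. The discrete problem

We use the discretization of [3, 7]. Let $\mathcal T$ be a shape-regular triangulation of $\Omega$ with maximal diameter $h$, and let $V_h$ be the space of continuous piecewise affine functions. Let $\omega\subset\mathbb R^n$ be a cube centred at the origin, triangulated with mesh size $d$.

Problem $(\mathfrak{RP}_{d,h})$ is $(\mathfrak{RP})$ restricted to $u_{d,h}\in V_h$ and to elementwise constant Young measures supported in the nodes of $\omega$. If $G$ is affine in $u$, this is a single linear program. Otherwise its solutions are the fixed points of the discrete sequential linear programming scheme of [3].

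### 5.2. An a-priori error estimate

We smooth $u$ with the Dirichlet resolvent, a device that goes back to Brezis and Stampacchia [4].

**Lemma 5.1.** *Assume (A1)–(A5). For $t>0$ let $v-t\Delta v=u$ in $\Omega$ and $v|_{\partial\Omega}=u_{\rm D}$. Then*

$$\|\nabla v\|_\infty\le C,\qquad\|v-u\|_\infty\le Ct^{1/2},$$

$$E(v)-E(u)\le Ct,\qquad\|D^2v\|_{L^2}^2\le Ct^{-1/2}.$$

*Proof.* Let again $u_{\rm D}=0$, and put $L=\|\nabla u\|_\infty$. Comparison with the functions $\pm L\ell_\Gamma$, and then with translates of $v$, gives $|\nabla v|\le L$. Comparison with

$$u(x_0)\pm L\big((|x-x_0|^2+t)^{1/2}+nt^{1/2}\big)$$

gives the second estimate. The wedge barriers of Lemma 3.2 show that $v\in\mathcal X$.

By Theorem 2.1, $\Delta u$ is a finite measure on $\Omega$. Test the equation $(1-t\Delta)(v-u)=t\Delta u$ with Lipschitz approximations of $\operatorname{sign}(v-u)$. This yields

$$\|v-u\|_{L^1}\le t\,|\Delta u|(\Omega).\tag{5.1}$$

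For a smooth convex function $\widetilde W$, Lemma 3.1 gives

$$\begin{aligned}\int_\Omega\widetilde W(\nabla v)-\widetilde W(\nabla u)\,dx&\le\int_\Omega\widetilde W'(\nabla v)\cdot\nabla(v-u)\,dx\\&=-t\int_\Omega\operatorname{div}[\widetilde W'(\nabla v)]\,\Delta v\,dx\\&=-t\int_\Omega\widetilde W''(\nabla v)\,\partial_k\nabla v\cdot\partial_k\nabla v\,dx\le0.\end{aligned}$$

By approximation, $\int W(\nabla v)\le\int W(\nabla u)$. Together with (5.1) this proves the third estimate. Finally, Lemma 3.1 gives

$$\|D^2v\|_{L^2}^2=\|\Delta v\|_{L^2}^2\le t^{-2}\|v-u\|_\infty\|v-u\|_{L^1}\le Ct^{-1/2}.\qquad\square$$

**Theorem 5.2.** *Assume (A1)–(A5), and let $\omega$ be sufficiently large, independently of $h$ and $d$. Then every solution of $(\mathfrak{RP}_{d,h})$ satisfies*

$$0\le\min(\mathfrak{RP}_{d,h})-\min(\mathfrak{RP})\le C\big(h^{4/3}+d^2\big),\tag{5.2}$$

$$\|u-u_{d,h}\|_{L^2(\Omega)}+\|\sigma-W'(\nabla u_{d,h})\|_{L^2(\Omega)}\le C\big(h^{2/3}+d\big).\tag{5.3}$$

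*Proof.* Take $v$ from Lemma 5.1, and let $v_h\in V_h$ be its Scott–Zhang interpolant [20]. It has the boundary values $u_{\rm D}$ and a uniformly bounded gradient, and $\|v-v_h\|_{W^{1,2}}\le Ch\|D^2v\|_{L^2}$. By (2.1) and (2.2),

$$\begin{aligned}E(v_h)-E(u)&\le2\big(E(v)-E(u)\big)+C\|v-v_h\|^2_{W^{1,2}}+C\|v-u\|_{L^2}^2\\&\le C\big(t+h^2t^{-1/2}\big).\end{aligned}$$

We choose $t=h^{4/3}$.

On each element, take a finitely supported probability measure with barycentre $\nabla v_h$ and $F$-average $W(\nabla v_h)$. Its atoms lie in a fixed bounded set, which we require $\omega$ to contain. Distribute each atom over the vertices of a simplex containing it, according to its barycentric coordinates. This preserves the barycentre. By semiconcavity it raises the $F$-average by at most $Cd^2$. This proves (5.2).

Since $E(u_{d,h})\le\min(\mathfrak{RP}_{d,h})$ and $\nabla u_{d,h}\in\overline\omega$, estimate (5.3) follows from (2.1)–(2.3) and the one-dimensional Poincaré inequality. □

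**Remark 5.3.** (i) The mesh need not be quasi-uniform. The choice $d=h^{2/3}$ suffices for the full rate, so $O(h^{-2n/3})$ atoms per element are enough.

(ii) The volume fractions can be recovered at a rate. Put $\varepsilon=(h^{2/3}+d)^{1/2}$, extend $u$ and $u_{d,h}$ by $u_{\rm D}$, and let $\rho_\varepsilon$ be a mollifier on $\mathbb R^n$. Theorem 2.1 and (5.3) give

$$\|\rho_\varepsilon*\nabla u_{d,h}-\nabla u\|_{L^1(\Omega)}\le C\varepsilon^{-1}\|u_{d,h}-u\|_{L^1}+C\varepsilon\le C\varepsilon.$$

Since $\theta_j$ is a Lipschitz function of the gradient, it is obtained in $L^1$ with error $O(h^{1/3}+d^{1/2})$.

## 6. Illustrative example: a sharp interface

Let $\Omega=\{x\in\mathbb R^2:|x_1|+|x_2|<1\}$, $u_{\rm D}=0$, and

$$F(s)=\tfrac12\min\{|s-e_1|^2,|s+e_1|^2\},\qquad W(s)=\tfrac12(|s_1|-1)_+^2+\tfrac12s_2^2.$$

Then $W^*(\sigma)=\frac12|\sigma|^2+|\sigma_1|$.

Let $\Xi$ be smooth, with $0\le\Xi'\le1$, $\Xi(t)=t$ for $t\le\frac14$, and $\Xi$ constant for $t\ge\frac12$. Let $\chi\in C_c^\infty(B_{1/4})$ be radial and nonincreasing, with $\chi(x)=\chi(0)-\frac12|x|^2$ on $B_{1/8}$. Put

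$$u(x):=\Xi(|x_1|)-\Xi(1-|x_2|)-\chi(x).$$

This function vanishes on $\partial\Omega$, and $\sigma=W'(\nabla u)=(-\partial_1\chi,\partial_2u)$ is smooth on $\overline\Omega$. Hence $u$ is the minimizer for $G(x,v):=v\operatorname{div}\sigma(x)$, and (A1)–(A5) hold. On $B_{1/8}$ we have

$$\nabla u=x+\operatorname{sign}(x_1)\,e_1,\qquad\sigma=x.$$

In particular, $BV$ cannot be replaced by $W^{1,1}$ in Theorem 2.1.

Cut $\Omega$ into congruent squares, and halve each square along its horizontal diagonal, whose length is $h$.

**Proposition 6.1.** *On these meshes, for small $h$, every $v\in V_h$ with zero boundary values satisfies $E(v)-E(u)\ge ch^{4/3}$. If $d\le h^{2/3}$ and $\omega$ is as in Theorem 5.2, then also $\|\sigma-W'(\nabla u_{d,h})\|_{L^2}\ge ch^{2/3}$.*

*Proof.* Put $\mathfrak e=E(v)-E(u)=\int B(\nabla v,\nabla u)$ and $y=\partial_1v$. On $B_{1/8}$,

$$B(\nabla v,\nabla u)\ge|x_1|\big(1-\operatorname{sign}(x_1)\,y\big)_+.\tag{6.1}$$

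The jump $[\nabla v]$ across an edge is normal to that edge. For the three edge directions of the mesh this gives $|[\partial_1v]|\le|[\partial_2v]|$.

Let $\varepsilon\ge h$ be small. We integrate the inequality

$$2\le(1+y(x))_++(1-y(x+3\varepsilon e_1))_++|y(x+3\varepsilon e_1)-y(x)|$$

over $-2\varepsilon<x_1<-\varepsilon$, $|x_2|<\frac1{32}$. With (6.1) we get

$$\frac\varepsilon8\le\frac{\mathfrak e}\varepsilon+C\varepsilon\sum h\,|[\partial_2v]|.$$

The sum runs over the edges that meet the strip $|x_1|<2\varepsilon$, $|x_2|<\frac1{32}$.

Since $\partial_2u=x_2$ there, $h^2|[\partial_2v]|$ is at most $C\int|\partial_2(v-u)|+Ch^3$, where the integral extends over the two adjacent triangles. These triangles cover an area $O(\varepsilon)$. Therefore

$$c\le\frac{\mathfrak e}{\varepsilon^2}+\frac{\varepsilon^{1/2}}h\,\|\partial_2(v-u)\|_{L^2}+\varepsilon.\tag{6.2}$$

As $\|\partial_2(v-u)\|_{L^2}^2\le2\mathfrak e$, the choice $\varepsilon=h^{2/3}$ proves the first assertion.

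For $v=u_{d,h}$, Theorem 5.2 gives $\mathfrak e\le Ch^{4/3}$. Taking $\varepsilon=Mh^{2/3}$ in (6.2), with $M$ large, yields $\|\partial_2(v-u)\|_{L^2}\ge ch^{2/3}$. This is the second component of the stress error. □

## 7. Further examples

### 7.1. Two smooth wells in the plane

Let $F=\min\{F_+,F_-\}$, where $F_\pm\in C^\infty(\mathbb R^2)$ are superlinear with positive definite Hessians, and their graphs are nowhere tangent. Assume (1.1), in coordinates with $s^*=e_2$.

Then $W^*=\max\{F_+^*,F_-^*\}$. At a zero of $\varphi=F_+^*-F_-^*$, the vector $\nabla\varphi$ joins the two ends of a tie line. It is nonzero because the graphs are not tangent, and it is parallel to $e_1$ by (1.1). So $\{\varphi=0\}$ is a locally finite union of lines $\sigma_1=\text{const}$, and $W$ has parallel tie lines over every bounded box. Strict convexity of $F_\pm$ gives $F>W$ inside the tie lines.

By Remark 2.2, Theorems 2.1 and 5.2 apply whenever (A1) and (A2) hold and $G_{uu}\ge\gamma>0$. No assumption on the solution and no smallness of the data is needed.

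### 7.2. The quartic double well

For $F(s)=|s-e_1|^2|s+e_1|^2$ in the plane, $W(s)=(|s|^2-1)_+^2+4s_2^2$; see [6]. On $\{|s|\ge1\}$, the Hessian

$$F''(s)=4(|s|^2-1)I+8\,s\otimes s+8\,e_2\otimes e_2$$

is positive definite except at $s=\pm e_2$. Hence $W$ has parallel tie lines over $\mathbb R\times(-8,8)$, with $\beta_1=0$ and $L_1=2(1-\sigma_2^2/64)^{1/2}$. Under (A1) and (A2), the results apply when $\sigma$ is bounded and $\|\sigma_2\|_\infty<8$.

### 7.3. Antiplane shear

The energy $s_1^2+as_2^4-bs_2^2$ with $a,b>0$, considered in [11] and [3, Sect. 7.3], is separated after a linear change of variables. So is, in every dimension, the minimum of two quadratic wells with equal moduli and distinct centres, after subtracting a linear function from $u$. Both have parallel tie lines over $\mathbb R^n$. Theorems 2.1 and 5.2 apply as in Section 7.1, with (A1) read in the new variables.

### 7.4. Cases not covered

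We have not treated tie lines of varying direction, as in optimal design, or tie lines that shrink to a point. Non-separated energies in dimension $n\ge3$ also remain open, since (3.2) is a planar identity. Affine boundary data enter essentially through Lemmas 3.1 and 3.3. The example in the introduction shows that some restriction on the boundary data is necessary, but we do not know whether smoothness alone suffices.
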